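# A short proof of the sharpened Karush–John conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a local minimizer of a continuously differentiable nonlinear program with equality constraints and concave inequality constraints. Neumaier and Schichl showed that its Karush–John multipliers can be chosen such that those of the objective and the equations do not all vanish. We prove this by minimizing the norm of a shifted residual plus a quadratic term. The proof needs no inverse function theorem, transposition theorem or variational principle. Compared with the quadratic penalty proof, the convergence argument shrinks to one inequality and the rescaling step disappears.

## 1 Introduction

The multiplier rule of Karush [11] and John [10], extended to equality constraints by Mangasarian & Fromovitz [13], holds at every local minimizer of a smooth nonlinear program. It can be uninformative, however. If a linear equation is written as two opposite inequalities, every feasible point satisfies the rule, because the two constraint gradients cancel.

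Neumaier & Schichl [15, Theorem 3.1] removed this defect for all concave constraints, that is, constraints $C_i(x)\ge 0$ with $C_i$ convex. They showed that the multipliers of these constraints can be left out of the nontriviality condition; see also [16]. Their proof linearizes the concave constraints, constructs feasible curves by the inverse function theorem, and applies a transposition theorem. In a degenerate case it then extracts the implicit equations and repeats the argument.

The shortest route to their theorem that we know in the literature is the quadratic penalty argument of Bertsekas & Ozdaglar [2], recalled in Section 2. In Section 3 we give a proof that dispenses with two of its steps. Its tools are the compactness of balls and spheres, the vanishing of the gradient at an interior minimum, and the tangent inequality for convex functions. The individual devices are known and are credited below. The contribution of this note is to combine them into a simpler proof of the full theorem.

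## 2 Known results

We consider the problem

$$
\min\ f(x)\qquad\text{s.t.}\quad C(x)\ge 0,\quad F(x)=0, \tag{1}
$$

where $f:U\to\mathbb R$, $C:U\to\mathbb R^m$ and $F:U\to\mathbb R^r$ are continuously differentiable on a neighborhood $U$ of a local minimizer $\hat x\in\mathbb R^n$. The cases $m=0$ and $r=0$ are allowed. We write $g$ for the gradient of $f$ and $\|\cdot\|$ for the Euclidean norm. Inequalities, convexity, the minimum $\inf(u,v)$ and the positive part $u_+=\max(u,0)$ are understood componentwise.

A *multiplier* is a triple $(\kappa,\hat y,\hat z)\in\mathbb R\times\mathbb R^m\times\mathbb R^r$ with $\kappa\ge0$ and

$$
\kappa g(\hat x)=C'(\hat x)^T\hat y+F'(\hat x)^T\hat z, \tag{2}
$$

$$
\inf(\hat y,C(\hat x))=0,\qquad F(\hat x)=0. \tag{3}
$$

The results of this section serve for comparison only; the proof in Section 3 does not use them. The first goes back to Arrow et al. [1].

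**2.1 Theorem. (Concave constraints)**
*If $C$ is convex and $r=0$, there is a multiplier with $\kappa=1$.*

Without convexity one has the Karush–John conditions, here stated with additional sign information due to Hestenes [8] and Bertsekas & Ozdaglar [2].

**2.2 Theorem. (Karush–John conditions with sign information)**
*There is a nonzero multiplier such that every neighborhood of $\hat x$ contains a point $x$ with $C_i(x)<0$ for all $i$ with $\hat y_i>0$.*

The standard proof follows McShane [14]. Recent streamlined accounts of this penalty method are given by Haeser & Santos [6, 7]. Its steps are as follows.

(a) Minimize $f(x)+\|x-\hat x\|^2+k\big(\|(-C(x))_+\|^2+\|F(x)\|^2\big)$ over a small ball.

(b) Prove that the minimizers converge to $\hat x$ as $k\to\infty$. For this, take an arbitrary cluster point, show that it is feasible, and identify it with $\hat x$ by comparing objective values.

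(c) For large $k$, set the gradient to zero.

(d) Rescale the resulting multiplier estimates, which may be unbounded.

(e) Pass to a convergent subsequence of the rescaled estimates and read off the signs.

The theorem of Neumaier and Schichl then follows by the convexity argument with which concave constraints are shown to be pseudonormal in [2]. We borrow this argument in the last paragraph of our proof.

A second approach, going back to Clarke [4], asks for an objective value slightly below the optimal one and applies Ekeland's variational principle [5] to the residual of the resulting inconsistent system. The Euclidean residual norm used below appears in this role, for example, in Liu et al. [12, proof of Theorem 2.1], who also obtain sign information. We take the residual from this approach. In finite dimensions, Ekeland's principle can be replaced by adding a coercive term and minimizing; cf. Hiriart-Urruty [9]. A related elementary proof for equality constraints alone is due to Brinkhuis & Protasov [3].

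## 3 A short proof of the refined conditions

**3.1 Theorem. (Sharpened Karush–John conditions [15])**
*Let $\hat x$ be a local minimizer of (1). Suppose that $f$, $C$ and $F$ are continuously differentiable on a neighborhood $U$ of $\hat x$, and that $C$ is convex on $U$. Then (2) and (3) hold for some $\kappa\ge0$, $\hat y\in\mathbb R^m$ and $\hat z\in\mathbb R^r$ with*

$$
(\kappa,\hat z)\neq 0. \tag{4}
$$

*Proof.* We may assume that $\hat x=0$ and $f(0)=0$. Choose a closed ball $B\subseteq U$ with center $0$ and radius $\rho>0$ that contains no feasible point with $f(x)<0$. Then, for $0<\varepsilon<\rho$, the residual

$$
v_\varepsilon(x):=\big((f(x)+\varepsilon^2)_+,\ (-C(x))_+,\ -F(x)\big)
$$

has no zero in $B$. Let $x_\varepsilon$ minimize the continuous function

$$
\varphi_\varepsilon(x):=\|v_\varepsilon(x)\|+\|x\|^2
$$

over $B$. It is an interior point of $B$, since

$$
\|x_\varepsilon\|^2\le\varphi_\varepsilon(x_\varepsilon)\le\varphi_\varepsilon(0)=\varepsilon^2. \tag{5}
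$$

As $(t_+)^2$ has derivative $2t_+$, the function $\|v_\varepsilon\|^2$ is differentiable. It is positive on $B$, so $\varphi_\varepsilon$ is differentiable at $x_\varepsilon$. Setting the gradient to zero gives

$$
\kappa_\varepsilon g(x_\varepsilon)-C'(x_\varepsilon)^Ty_\varepsilon-F'(x_\varepsilon)^Tz_\varepsilon+2x_\varepsilon=0,
\qquad
(\kappa_\varepsilon,y_\varepsilon,z_\varepsilon):=\frac{v_\varepsilon(x_\varepsilon)}{\|v_\varepsilon(x_\varepsilon)\|}. \tag{6}
$$

Along some sequence $\varepsilon\to0$, these unit vectors converge to a unit vector $(\kappa,\hat y,\hat z)$ with $\kappa\ge0$ and $\hat y\ge0$. Since $x_\varepsilon\to0$ by (5), the limit of (6) is (2).

If $\hat y_i>0$, then $(y_\varepsilon)_i$ is eventually positive. Hence, for all sufficiently small $\varepsilon$ in the sequence,

$$
C_i(x_\varepsilon)<0\qquad\text{for all $i$ with }\hat y_i>0. \tag{7}
$$

In the limit, $C_i(0)\le0$ for these $i$. As $0$ is feasible, (3) follows.

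Finally, fix a point $p=x_\varepsilon$ satisfying (7). By convexity,

$$
C_i'(0)p\le C_i(p)-C_i(0)<0\qquad\text{for all $i$ with }\hat y_i>0. \tag{8}
$$

If $(\kappa,\hat z)=0$, then $\hat y\ne0$, and (2) and (8) give $0=\hat y^TC'(0)p<0$. This contradiction proves (4). $\square$

Theorem 2.1 is the case $r=0$, after division by $\kappa$. The lemma of Farkas, on which the proof in [15] rests, is thus a consequence here. Indeed, if $Ax\ge0$ implies $c^Tx\ge0$, then $0$ minimizes $c^Tx$ subject to $Ax\ge0$, so $c=A^Ty$ for some $y\ge0$. Convexity was not used before (8), so we have also proved Theorem 2.2.

The Kuhn–Tucker conditions follow under the constraint qualification of [15].

**3.2 Corollary.**
*In the setting of Theorem 3.1, let $J=\{i\mid C_i(\hat x)=0\}$, and let $A$ consist of the rows of $C'(\hat x)$ indexed by $J$. There is a multiplier with $\kappa=1$ whenever*

$$
A^Ty+F'(\hat x)^Tz=0,\quad y\ge0\qquad\Longrightarrow\qquad z=0. \tag{9}
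$$

*In particular, this is so if $F'(\hat x)$ has rank $r$ and its row space meets that of $A$ only in $0$.*

*Proof.* Take the multiplier from Theorem 3.1. By (3), $\hat y$ vanishes outside $J$. If $\kappa=0$, then (2) and (9) give $\hat z=0$, contrary to (4). So we may divide by $\kappa$. For the last claim, the equation in (9) places $F'(\hat x)^Tz$ in both row spaces. Hence $F'(\hat x)^Tz=0$, and $z=0$ by the rank assumption. $\square$

We close by comparing the proof of Theorem 3.1 with the earlier ones. In contrast to [15], it makes no distinction by rank, constructs no curves and never reformulates the constraints. In contrast to the approach of [4, 12], it works with an exact minimizer of a differentiable function, and so needs neither a variational principle nor estimates of directional difference quotients.

Relative to the penalty proof, step (b), a compactness argument of its own, is replaced by the inequality (5). Step (d) drops out because the chain rule already produces a unit vector in (6). The only price is the differentiation of a square root at a positive argument.

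A small example shows why the quadratic penalty calls for these two steps. Minimize $x$ subject to $x^q=0$, where $q\ge2$ is an integer. On $[-1,1]$, the penalty function $x+x^2+kx^{2q}$ is minimal at $x=-t$, where $t\in(0,\tfrac12)$ solves

$$
1-2t=2qk\,t^{2q-1}.
$$

For fixed $k$ we have $t\to\frac12$ as $q\to\infty$, so no bound depending on $k$ alone can replace (b). For fixed $q$ we have $t\to0$ as $k\to\infty$, and the multiplier estimate has modulus

$$
2kt^q=\frac{1-2t}{q\,t^{q-1}}\to\infty,
$$

which forces (d). In our proof, the bound $\|x_\varepsilon-\hat x\|\le\varepsilon$ and the unit length of the multiplier estimates hold for every problem covered by Theorem 3.1.
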